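# Phantom Symmetries in K-Best Transformation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

K-best transformation synchronization keeps $K$ candidate poses for each scan and lets neighboring scans vote on them. A symmetric object produces lists that win this vote by a wide margin. We ask whether such a win implies a symmetry.

In general it does not. We construct stable solutions for data in which every error mode has infinite order. Their poses receive $2/3$ of the votes in $SO(3)$, $3/4$ in $SE(3)$, and $d/(d+1)$ for isometries of $\mathbb R^d$. The last two values are optimal when the linear parts of the errors generate a finite group. For commuting transformations, any vote share $\theta>1/2$ forces a symmetry of order at most $K^{1/(2\theta-1)}$, and this exponent is sharp. In $SE(3)$, a share above an absolute constant suffices. For arbitrary groups and graphs, we determine the required margin up to a factor of $\log\log K$.

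## 1. Introduction

Transformation synchronization computes the poses of a collection of scans from noisy relative poses. If the scanned object is symmetric, several answers are equally correct. Sun, Zhuo, Mohan and Huang [17] therefore keep a list of $K$ poses per scan. Each scan repeatedly collects the poses proposed by its neighbors and retains the $K$ most frequent ones. Their analysis assumes that the data come from a symmetry group of order $K$ and shows that the lists recover it.

A user sees only the lists and their votes. Suppose that every listed pose is proposed by 99% of the neighbors, and every other pose by at most 1%. Must a finite symmetry group, possibly the trivial one, explain most of the measurements? If so, does $K$ control its order?

The word "every" matters. If the errors are rotations by $\pm\alpha$ with $\alpha/\pi$ irrational, then the list $\{\alpha,2\alpha,\dots,K\alpha\}$ has an almost perfect average vote. Its endpoints, however, receive only half of the votes. One might expect every list that does not come from a symmetry to have such a weak point.

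We show that this expectation is right for planar rotations and wrong in general.

- **Phantoms exist.** In high dimension there are data with the 99% voting pattern above for which no finite symmetry explains even 2% of the measurements.
- **In three dimensions they are limited.** Vote shares of $1-\varepsilon$ force a group of order at most $2K^2$ that contains all but $O(\varepsilon)$ of the errors.
- **The list size can badly underestimate the order.** In $\mathbb Z/p$, with nonzero errors, the shortest list with a rational vote share $\theta>1/2$ has $\Theta(p^{2\theta-1})$ elements.
- **A margin depending on $K$ always suffices.** For any group and graph, votes within $\varepsilon$ of unanimity yield exact symmetries after deleting a fraction $4\varepsilon\log_2(2K)$ of the edges.

The first three results concern independent errors with an arbitrary finitely supported symmetric law. The last needs no noise model.

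## 2. Related Works

**Synchronization with several solutions.** Besides [17], Sun et al. [16] recover symmetries jointly with maps, Birdal et al. [2] synchronize probability measures, and Cucuringu and Tyagi [8] recover several planted families of angles. Lerman and Shi [11] treat adversarial corruption of a single solution. Sharon and Xu [14] detect symmetry in multi-reference alignment. We know of no earlier result that infers a symmetry from the votes of a K-best solution, or shows that this can fail.

**Almost invariant sets.** A large average vote is a Følner condition. In linear groups it leads to a virtually solvable subgroup, by Breuillard's uniform Tits alternative [4]; see also [5]. Lev [12] studies average edge boundaries in abelian groups. As the example above shows, a fixed average vote below 1 cannot force a finite subgroup.

**Sets without extreme points.** A subset of $\mathbb Z/p$ is balanced if each element is the midpoint of two others. The smallest balanced sets have size $\Theta(\log p)$ [7, 15]. Bowditch [3] studies the nonabelian analogue. A list with majority support is balanced, so these results give a logarithmic lower bound on its size. We replace this by the optimal power of $p$.

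**Borrowed tools.** Our phantoms start from Coxeter simplex groups, whose proper standard subgroups are finite. Farb [9] explains their connection with Helly's theorem. The passage from a set to its sumset and fibers in Lemma B.1 is modeled on polarization [1] and on the fibring argument of [10]. Our rounding combines min-wise hashing [6], selection by XOR distance [13], and Vishkin's short witnesses for the shifts of a pattern [19].

## 3. Approach

Section 3.1 states the problem. Sections 3.2 and 3.3 construct misleading lists, and Section 3.4 describes a rounding procedure.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $G$ be a group and $(V,\mathcal E)$ a finite graph without isolated vertices. Each edge carries a measurement $T_{ij}=T_{ji}^{-1}\in G$. Given lists $S_i\subset G$ of size $K\ge1$, the *vote* for a pose $x$ at vertex $i$ is

$$v_i(x)=\frac{|\{j\in\mathcal N(i):x\in T_{ij}S_j\}|}{|\mathcal N(i)|}.$$

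The lists are *$\varepsilon$-confirmed* if $v_i(x)\ge1-\varepsilon$ whenever $x\in S_i$. They are *$\varepsilon$-decisive* if, in addition, $v_i(x)\le\varepsilon$ whenever $x\notin S_i$. If every listed pose outvotes every unlisted one, the lists form a strict fixed point of the iteration in [17]. We compose transformations exactly and omit the sampling grid used there.

An edge set $\mathcal E'\subseteq\mathcal E$ is *explained* if each component of $(V,\mathcal E')$ has a finite subgroup $H$ and poses $g_i$ with $T_{ij}\in g_iHg_j^{-1}$ on its edges. If one such solution fits a fraction $1-\varepsilon$ of the edges at every vertex, then the lists $g_iH$ are $\varepsilon$-decisive. Our subject is the converse.

An *error law* is a finitely supported probability measure $\mu$ on $G$ with $\mu(g)=\mu(g^{-1})$. For a finite nonempty set $S$, put

$$v(x)=\mu\{g:gx\in S\},$$

and define confirmed and decisive sets using $v$. We call $\mu$ a *phantom law* if $\mu(H)=0$ for every finite subgroup $H$. We write $E(d)$ for the isometry group of $\mathbb R^d$.

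**Approach overview.** To avoid weak points, different errors must remove different poses from the list. The first construction achieves this by cycling through conjugates of a finite group. The second uses the complement of a box, whose corners all point inward. The rounding procedure selects a coset from each list in a way that depends, in effect, on only about $\log K$ votes.

### 3.2. Cyclic Construction

Let $c\in G$ have order $m\ge3$, let $r$ be an involution, and put $r_a=c^arc^{-a}$ for $a\in\mathbb Z/m$. Assume that

$$W=\langle r_1,\dots,r_{m-1}\rangle\text{ is finite, and the }m\text{ cosets }c^arW\text{ are distinct.}\tag{1}$$

Let $\mu$ be the law of $r_ac^k$, where $a\in\mathbb Z/m$ and $k\in(\mathbb Z/m)^\times$ are independent and uniform. It is an error law because $(r_ac^k)^{-1}=r_{a-k}c^{-k}$. The list is

$$S=\bigcup_{j\in\mathbb Z/m}c^jW.$$

### 3.3. Box Complements

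Fix integers $1\le\ell<s$. Let $p$ be a large prime and $b=\lfloor p^{1/s}\rfloor$. Let $\mu$ be uniform on the $2s$ steps $\pm1,\pm b,\dots,\pm b^{s-1}$ in $\mathbb Z/p$. Define

$$I=\Big\{\sum_{a=0}^{s-1}x_ab^a:1\le x_a\le b-2\Big\},\qquad U=(\mathbb Z/p)\setminus I.$$

The list is $S=\bigcap_{k=0}^{\ell-1}(U+t_k)$, for suitable shifts $t_k$.

### 3.4. Rounding Lists to Cosets

Enumerate $\bigcup_iS_i^{-1}S_i$ as $a_1,\dots,a_M$. Draw independent fair bits $z_1,\dots,z_M$, shared by all vertices.

For a list $S$, start with $X=S$. For $t=1,\dots,M$, consider the test $x\mapsto\mathbf 1[xa_t\in S]$. If it is constant on $X$, do nothing. Otherwise say that $t$ *splits* $X$, and keep the elements with outcome $z_t$. Call the final set $L(S)$.

Finally, retain the edges on which $T_{ij}L(S_j)=L(S_i)$.

## 4. Analysis

This section states the results. All proofs are in the supplemental material after the references.

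**Noise model.** Fix an error law $\mu$ and poses $g_1,\dots,g_n$. Each pair is an edge independently with probability $\rho$, where $n\rho/\log n\to\infty$. Set $T_{ij}=g_i\xi_{ij}g_j^{-1}$, where the $\xi_{ij}$ with $i<j$ are independent with law $\mu$. A finite subgroup $H$, with these poses, explains a fraction $\mu(H)+o(1)$ of the edges.

**Proposition 4.1.** *Fix $K$ and $\theta'<\theta$. The following hold with probability $1-o(1)$.*

*(a) For lists $S_i=g_iS$, we have $v_i(g_ix)=v(x)+o(1)$, uniformly in $i$ and $x$.*

*(b) Suppose lists of size $K$ have votes at least $\theta$ on listed poses and at most $\theta'$ elsewhere. Then there is a $(1-\theta)$-confirmed set $S$ with $S_i=g_iS$ for all but $o(n)$ vertices.*

In this model it therefore suffices to study pairs $(\mu,S)$.

**Existence of phantoms.**

**Theorem 4.2.**

*(a) There is a phantom law on $SO(3)$ with a $\frac13$-decisive set of size $24$.*

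*(b) Let $d\ge2$ and $m=d+1$. There is a phantom law on $E(d)$, none of whose atoms fixes a point, with a $\frac1m$-decisive set of size $m\cdot m!$. For odd $d$, the same holds in $SE(d)$ with a set of half this size.*

*(c) Suppose $m$ is prime and the data are drawn from the law in (b). With probability $1-o(1)$, every explained edge set has at most $(1/d+o(1))|\mathcal E|$ edges.*

Part (c) covers every choice of poses and finite groups, including single-best solutions. The choice $m=101$ gives the example announced in the introduction.

**Conditions that force a symmetry.**

**Theorem 4.3.** *Let $S$ be an $\varepsilon$-confirmed set of size $K$ for an error law $\mu$ on $E(d)$.*

*(a) Some point of $\mathbb R^d$ is fixed by errors of total mass at least $1-(d+1)\varepsilon$.*

*(b) There is an absolute constant $C$ such that, if $\mu$ and $S$ lie in $SE(3)$, some finite subgroup satisfies $|H|\le2K^2$ and $\mu(H)\ge1-C\varepsilon$.*

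By Theorem 4.2(b), the constant $d+1$ is optimal. Suppose the linear parts of the errors generate a finite group, as happens for axis-aligned mismatches in a room. Then the errors in (a) also generate a finite group, so $d/(d+1)$ is the exact vote threshold for excluding phantoms.

**Theorem 4.4.** *Let $G$ be abelian, and let $S$ be an $\varepsilon$-confirmed set of size $K$.*

*(a) For every $\eta\in(2\varepsilon,1]$, there is a finite subgroup $H$ with*

$$\mu(H)>1-\eta,\qquad |H|\le K^{\eta/(\eta-2\varepsilon)}.$$

*(b) Suppose $2\varepsilon/\eta\in(0,1)$ is rational. Then the bound on $|H|$ is sharp up to a constant depending on this ratio, for arbitrarily large $K$, even among strict fixed points in $SO(2)$.*

Taking $\eta=1$ and $\theta=1-\varepsilon$ gives the exponent $1/(2\theta-1)$.

**Theorem 4.5.** *For any group, graph and measurements, suppose the lists are $\varepsilon$-decisive. Then the edge set retained in Section 3.4 is explained. The expected fraction of deleted edges is at most $4\varepsilon\log_2(2K)$, and the order of each subgroup divides $K$.*

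In Theorem 4.2(c), $m\sim\ln K/\ln\ln K$. Hence the factor $\log_2(2K)$ cannot be replaced by $o(\log K/\log\log K)$, even if finite subgroups of every order are allowed.

## 5. Examples

**A phantom in $SE(3)$.** Identify three-dimensional space with the hyperplane $y_1+\dots+y_4=10$. Let $Y$ be the tetrahedron whose vertices are the cyclic shifts of $(1,2,3,4)$. One of the eight errors in Theorem 4.2(b) is

$$g(y_1,y_2,y_3,y_4)=(y_1-1,\ y_4+1,\ y_2,\ y_3).$$

It is a screw motion, and it lowers the first coordinate by one. Nevertheless, it keeps three of the four vertices in $Y$:

$$(4,1,2,3)\mapsto(3,4,1,2)\mapsto(2,3,4,1)\mapsto(1,2,3,4)\mapsto(0,5,2,3).$$

Each vertex is lost by exactly two of the eight errors. The list has twelve poses over each vertex, so all $48$ poses receive $3/4$ of the votes. Every measurement also passes the consistency test that [17] uses to score a solution.

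**Critical vote shares.** The table gives the supremum of $1-\varepsilon$ over phantom laws with an $\varepsilon$-confirmed set.

| Errors | Critical share |
|---|---|
| $SO(2)$ | exactly $1/2$ |
| $SO(3)$ | between $2/3$ and $1-1/C$ |
| $SE(3)$, finite rotation group | exactly $3/4$ |
| $SE(3)$ | between $3/4$ and $1-1/C$ |
| $E(d)$, finite linear group | exactly $d/(d+1)$ |
| arbitrary groups | $1$ |

## 6. Conclusions

The evidence carried by a stable K-best solution depends on the transformation group. A simple majority forces a symmetry for planar rotations, a fixed supermajority does so in three dimensions, and no fixed share below 1 works in all dimensions.

Our results concern fixed points. We do not claim that propagation from a single root reaches the phantoms. We also leave open the exact critical shares for unrestricted $SO(3)$ and $SE(3)$, and the $\log\log K$ gap after Theorem 4.5.

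## References

[1] E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory* 55, 2009.

[2] T. Birdal, M. Arbel, U. Şimşekli, L. Guibas. Synchronizing probability measures on rotations via optimal transport. *CVPR*, 2020.

[3] B. Bowditch. A variation on the unique product property. *J. London Math. Soc.* 62, 2000.

[4] E. Breuillard. A strong Tits alternative. arXiv:0804.1395. The $2\times2$ case appears in: Heights on $SL_2$ and free subgroups, *Geometry, Rigidity, and Group Actions*, 2011.

[5] E. Breuillard, F. Jacobé de Naurois. The one percent property for free groups. arXiv:2610.18106.

[6] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[7] J. Browkin, B. Diviš, A. Schinzel. Addition of sequences in general fields. *Monatsh. Math.* 82, 1976.

[8] M. Cucuringu, H. Tyagi. An extension of the angular synchronization problem to the heterogeneous setting. arXiv:2012.14932.

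[9] B. Farb. Group actions and Helly's theorem. *Adv. Math.* 222, 2009.

[10] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.

[11] G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. *Found. Comput. Math.* 22, 2022.

[12] V. Lev. On isoperimetric stability. arXiv:1709.05539.

[13] P. Maymounkov, D. Mazières. Kademlia: a peer-to-peer information system based on the XOR metric. *IPTPS*, 2002.

[14] N. Sharon, S. Xu. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872.

[15] E. G. Straus. Differences of residues (mod $p$). *J. Number Theory* 8, 1976.

[16] Y. Sun, Z. Liang, X. Huang, Q. Huang. Joint map and symmetry synchronization. *ECCV*, 2018.

[17] Y. Sun, J. Zhuo, A. Mohan, Q. Huang. K-best transformation synchronization. *ICCV*, 2019.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

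[19] U. Vishkin. Deterministic sampling: a new technique for fast pattern matching. *SIAM J. Comput.* 20, 1991.

[20] E. Welzl. Smallest enclosing disks (balls and ellipsoids). *New Results and New Trends in Computer Science*, 1991.

## Supplemental Material

### A. The Noise Model and Phantoms

**Proof of Proposition 4.1.** Changing the frame at each vertex, we may take $g_i=1$. For an atom $g$ of $\mu$, let $A_g$ be the 0–1 matrix marking the ordered edges with $T_{ij}=g$. Let $J$ be the all-ones matrix.

With probability $1-o(1)$, Chernoff's bound shows that all row sums of $A_g$ are $(\mu(g)+o(1))n\rho$. This gives (a). The matrix Bernstein inequality [18], with bounded summands and variance $O(n\rho)$, also gives

$$\|A_g-\mu(g)\rho J\|=O\big(\sqrt{n\rho\log n}\big)=o(n\rho).\tag{2}$$

The same norm bound holds when these matrices act on $n$-tuples of vectors in a Hilbert space.

For (b), write

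$$v_i=\frac1{|\mathcal N(i)|}\sum_{g,j}(A_g)_{ij}\mathbf 1_{gS_j},\qquad u=\frac1n\sum_{g,j}\mu(g)\mathbf 1_{gS_j}.$$

By (2), $\sum_i\|v_i-u\|_{\ell^2(G)}^2=o(nK)$. Thus $\|v_i-u\|_\infty=o(1)$ for all but $o(n)$ vertices. At these vertices, $S_i$ equals $S=\{x:u(x)>(\theta+\theta')/2\}$.

It follows that $\|u-v\|_\infty=o(1)$, so $v\ge\theta-o(1)$ on $S$. The values of $v$ lie in the fixed finite set of subset sums of $\mu$. Hence $v\ge\theta$ on $S$ for large $n$. ∎

**Lemma A.1.** *Under (1), the set $S$ of Section 3.2 is $\frac1m$-decisive.*

*Proof.* Since $cS=S$, it suffices to show that each $x$ has its membership in $S$ changed by at most one $r_a$. For $a\ne j$,

$$r_ac^jW=c^jr_{a-j}W=c^jW.$$

So a point of $c^jW$ can be moved out of $S$ only by $r_j$. The same identity gives $r_aS\setminus S\subseteq c^arW$. These cosets are disjoint, so an outside point is moved into $S$ by at most one $r_a$. ∎

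**Proof of Theorem 4.2(a).** Choose unit vectors $u_0,u_1,u_2$ at mutual angle $45^\circ$, and let $w$ be the unit vector along their sum. Let $c$ be the rotation about $w$ with $cu_a=u_{a+1}$. Let $r$ be the half-turn about $u_0$.

The product $r_1r_2$ is a quarter-turn, so $W$ is dihedral of order $8$. It contains no element of order $3$. This gives (1) and $|S|=24$.

The rotation $r_ac^{\pm1}$ is represented by the quaternion $u_a(\frac12\pm\frac{\sqrt3}2w)$, for a suitable choice of sign. Since $\langle u_a,w\rangle^2=(1+\sqrt2)/3$, its angle $\varphi$ satisfies

$$\cos^2(\varphi/2)=\frac{1+\sqrt2}4,\qquad 2\cos\varphi=\sqrt2-1.$$

If $\varphi/\pi$ were rational, every Galois conjugate of $2\cos\varphi$ would lie in $[-2,2]$. The conjugate $-\sqrt2-1$ does not. So every atom has infinite order. ∎

**Proof of Theorem 4.2(b).** Work in the hyperplane $\sum_jy_j=m(m+1)/2$ of $\mathbb R^m$, with indices modulo $m$. Let $(cy)_j=y_{j-1}$. Let $r_a$ replace $(y_a,y_{a+1})$ by $(y_{a+1}-1,y_a+1)$. These reflections satisfy $r_a=c^arc^{-a}$ with $r=r_0$.

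The reflections $r_1,\dots,r_{m-1}$ fix $o=(1,2,\dots,m)$, and their linear parts are the adjacent transpositions. Hence $|W|=m!$. The points $c^ao$ are distinct, so $|S|=m\cdot m!$. The point $ro$ has exactly one zero coordinate, so the points $c^aro$ are distinct. This proves (1).

Consider an atom $g=r_ac^k$. Choose $1\le l<m$ with $lk\equiv1\pmod m$, and put

$$Q=\{a,a+k,\dots,a+(l-1)k\}.$$

This set omits $a+1$. We have $(gy)_a=y_{a+(l-1)k}-1$, and $(gy)_j=y_{j-k}$ for the other $j\in Q$. Therefore

$$\sum_{j\in Q}(gy)_j=\sum_{j\in Q}y_j-1.$$

Thus $g$ has infinite order and no fixed point.

The linear part of $g$ has determinant $(-1)^m$. For even $m$, the law therefore lies in $SE(d)$, and we replace $S$ by $S\cap SE(d)$. ∎

**Proof of Theorem 4.2(c).** We first show that

$$\mu\{g:gy=y'\}\le1/d\quad\text{for all }y,y'.\tag{3}$$

The equation $r_ac^ky=y'$ says that $c^ky=r_ay'$. If $y$ is not a constant vector, its shifts are distinct because $m$ is prime. Each $a$ then allows at most one of the $d$ values of $k$. If $y$ is constant, the equation reads $r_ay=y'$, which allows at most one $a$. This proves (3).

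Change frames as in Proposition 4.1, and let $\mathcal E'$ be explained. A finite isometry group fixes a point. Applying the explaining poses to such a point in each component gives points $p_i$ with $T_{ij}p_j=p_i$ on $\mathcal E'$.

Apply (2) to the unit vectors $\delta_{p_i}$ in the $\ell^2$ space of the set of all points. Using (3),

$$2|\mathcal E'|\le\sum_{g,i,j}(A_g)_{ij}\langle\delta_{p_i},\delta_{gp_j}\rangle=\rho\sum_{i,j}\mu\{g:gp_j=p_i\}+o(n^2\rho)\le(1/d+o(1))n^2\rho.$$

Finally, $2|\mathcal E|=(1+o(1))n^2\rho$. ∎

### B. Commuting Transformations

Write $G$ additively. For $\beta>0$ and a finite nonempty set $S$, define

$$B_S(x)=\{g:x+g\notin S\text{ or }x-g\notin S\},\qquad Z(S)=\sum_{x\in S}e^{\beta\mu(B_S(x))}.$$

**Lemma B.1.** *Some finite subgroup $H$ satisfies $|H|e^{\beta(1-\mu(H))}\le Z(S)$.*

*Proof.* We may assume that $G$ is finitely generated, say $G=\mathbb Z^q\times F$ with $F$ finite. Let $S'$ consist of the elements of $S$ whose $\mathbb Z^q$-component is lexicographically largest.

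If $x\in S'$ and $g\notin F$, then one of $x\pm g$ lies outside $S$. Hence $B_S(x)=B_{S'}(x)$ on $S'$, and $Z(S')\le Z(S)$. Since $Z$ is translation invariant, we may assume $S'\subseteq F$.

Let $Z_*$ be the minimum of $Z$ over nonempty subsets of $F$. Choose a minimizer $X$ of largest cardinality. For $s\in X+X$, put $X_s=X\cap(s-X)$. If $x,y\in X$ and $x+y=s$, then

$$B_{X+X}(s)\subseteq B_X(x)\cap B_X(y),\qquad B_{X_s}(x)=B_X(x)\cup B_X(y).$$

Using $\mu(A)+\mu(B)=\mu(A\cap B)+\mu(A\cup B)$ and grouping pairs by their sum, we obtain

$$Z_*^2=Z(X)^2\ge\sum_{s\in X+X}e^{\beta\mu(B_{X+X}(s))}Z(X_s)\ge Z(X+X)\,Z_*.$$

So $X+X$ is also a minimizer, and the choice of $X$ forces $|X+X|=|X|$. Translate $X$ to contain $0$. Then $X+X=X$, so $X$ is a subgroup $H$. For a subgroup, $Z(H)=|H|e^{\beta(1-\mu(H))}$. ∎

**Proof of Theorem 4.4(a).** By the symmetry of $\mu$, we have $\mu(B_S(x))\le2\varepsilon$ on $S$. Lemma B.1 gives

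$$|H|e^{\beta(1-\mu(H))}\le Ke^{2\beta\varepsilon}.$$

Put $\beta_0=\ln K/(\eta-2\varepsilon)$. For $\beta>\beta_0$, the right side is less than $e^{\beta\eta}$, so $\mu(H)>1-\eta$. As $\beta\downarrow\beta_0$, the right side tends to $K^{\eta/(\eta-2\varepsilon)}$. Since $|H|$ is an integer, any $\beta$ close enough to $\beta_0$ gives the order bound. ∎

**Proof of Theorem 4.4(b).** Write $2\varepsilon/\eta=\ell/s$ and use Section 3.3 with $b\ge4$. Implied constants depend only on $s$.

*Votes.* The integers $0,\dots,b^s-1$ are distinct modulo $p$ and include all neighbors of $I$. A point of $U$ adjacent to $I$ has exactly one base-$b$ digit in $\{0,b-1\}$, and that digit determines the step into $I$. So each point of $U$ loses at most one step, and each point of $S$ loses at most $\ell$.

Each point of $I$ has a neighbor in $I$ in each of the $s$ directions. A point outside $S$ lies in a translate of $I$, so its vote is at most $1/2$.

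*Size.* We have $|U|\le(b+1)^s-(b-2)^s=O(p^{1-1/s})$. For independent uniform shifts, therefore,

$$\mathbb E|S|=p(|U|/p)^\ell=O(p^{1-\ell/s}).$$

Let $h=\lfloor b/2\rfloor$. With probability $(h^s/p)^\ell=\Omega(1)$, each $t_k$ lies in $[0,b^s)$, has digit $k$ in $[b-h,b-1]$, and has all other digits in $[0,h-1]$.

On this event, let $x$ have the same digit $k$ as $t_k$ for $k<\ell$, and digit $b-1$ elsewhere. The subtraction $x-t_k$ involves no borrowing and leaves a zero digit, so $x\in S$. Some choice of shifts therefore gives

$$1\le K=O(p^{1-\ell/s}).$$

*Conclusion.* Embed $\mathbb Z/p$ in $SO(2)$ and use the law $(1-\eta)\delta_0+\eta\mu$. Listed poses receive at least $1-\varepsilon>1/2$, and all others at most $1/2$. A subgroup of mass greater than $1-\eta$ contains a step, hence all of $\mathbb Z/p$. Its order is at least

$$p=\Omega\big(K^{s/(s-\ell)}\big)=\Omega\big(K^{\eta/(\eta-2\varepsilon)}\big).$$

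By part (a), $K\to\infty$ as $p\to\infty$. ∎

### C. Rigid Motions

**Proof of Theorem 4.3(a).** Let $Y=\{x(0):x\in S\}$, and let $B$ be its smallest enclosing ball. Smallest enclosing balls are unique, and $B$ is also that of a subset $Y_0\subseteq Y$ with at most $d+1$ points [20].

With probability at least $1-(d+1)\varepsilon$, an error $g$ maps $Y_0$ into $Y$. Then $B$ contains $gY_0$ and has the same radius as its smallest enclosing ball $gB$. So $gB=B$, and $g$ fixes the center of $B$. ∎

For part (b), we use Breuillard's theorem [4, Theorem 1.1], applied in $SU(2)\subset GL_2(\mathbb C)$ and projected to $SO(3)$:

> There is an absolute $N$ such that, for every finite symmetric set $F\subset SO(3)$ containing $1$, either $\langle F\rangle$ is virtually solvable or $F^N$ contains two free generators of a free group.

We may take $N\ge3$.

**Proof of Theorem 4.3(b).** We prove the claim with $C=2N+12$. If $\varepsilon=0$, the stabilizer of $S$ works. If $\varepsilon>1/8$, the trivial group works. Assume $0<\varepsilon\le1/8$.

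*Reduction to one axis.* Identify $SO(3)$ with the stabilizer of the point from part (a), and put

$$F=\{g\in SO(3):|gS\setminus S|\le K/(2N)\}.$$

This set is finite and symmetric and contains $1$. Since $\mathbb E_\mu|gS\setminus S|\le\varepsilon K$, part (a) and Markov's inequality give

$$\mu(F)\ge1-(2N+4)\varepsilon.$$

Every $g\in F^N$ satisfies $|gS\setminus S|\le K/2$. If $a,b\in F^N$ were free generators, the edges $\{x,ax\}$ and $\{x,bx\}$ inside $S$ would form a forest with $K$ vertices and at least $K$ edges. This is impossible, so $\langle F\rangle$ is virtually solvable.

Its closure is then a proper closed subgroup of $SO(3)$. Consequently, $\langle F\rangle$ has order at most $60$ or lies in a copy $O$ of $O(2)$. In the first case take $H=\langle F\rangle$. If $K<2N$, then $F$ stabilizes $S$ and $|H|\le K$. Otherwise $K\ge6$, and $60\le2K^2$.

*The axial case.* Let $R\cong SO(2)$ be the identity component of $O$. Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $R$ and $O\setminus R$, and let $t$ be the mass of $\mu_1$. Define an error law on $R$ by

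$$\nu=\mu_0+t^{-1}\mu_1*\mu_1+(1-\mu(O))\delta_1,$$

omitting the middle term if $t=0$.

Right-translate $S$ to contain $1$, and take $x\in S\cap R$. First steps from $x$ that leave $S$ have total mass at most $\varepsilon$. Second steps in the middle term lose at most another $\varepsilon$. Hence $S\cap R$ is $2\varepsilon$-confirmed for $\nu$.

Theorem 4.4(a), with $\eta=8\varepsilon$, gives $H_0\le R$ with $|H_0|\le K^2$ and $\nu(R\setminus H_0)<8\varepsilon$. If $t=0$, take $H=H_0$. Otherwise, averaging gives a half-turn $b\in O\setminus R$ such that

$$\mu_1\{a:ab\notin H_0\}\le t^{-1}(\mu_1*\mu_1)(R\setminus H_0).$$

Take the dihedral group $H=H_0\cup H_0b$. In both cases $|H|\le2K^2$ and $\mu(O\setminus H)<8\varepsilon$. Therefore $\mu(H)\ge1-(2N+12)\varepsilon$. ∎

### D. Arbitrary Groups and Graphs

**Proof of Theorem 4.5.**

*The output is a coset.* Two elements $x,y\in S$ agree on every test exactly when $x^{-1}S=y^{-1}S$. So $L(S)$ is an orbit of $\{h:hS=S\}$. This group acts freely on $S$, so its order divides $K$. Equivalently, $L(S)=xH$ for a conjugate subgroup $H=L(S)^{-1}L(S)$.

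The procedure satisfies $L(TS)=TL(S)$. Along retained edges, the subgroup $H$ is therefore constant. Choosing $g_i\in L(S_i)$ gives $T_{ij}\in g_iHg_j^{-1}$ on these edges.

*Witnesses.* The sets that can occur during a run on $S$ form a binary tree with at most $K$ leaves. A node of depth $l$ is visited with probability $2^{-l}$. The expected depth of the final leaf equals its entropy in bits, so it is at most $\log_2K$.

Let $\nu$ be the law of a uniform element of $L(S)$. For $x\in S$, let $w(x)$ consist of $x$ and the points $xa_t$, where $t$ runs over the splits on the path to $x$. Then

$$\mathbb E_\nu|w(x)|\le\log_2(2K).\tag{4}$$

Now compare $S=S_i$ with $S'=T_{ij}S_j$. Call $x\in S$ *damaged* if $w(x)$ meets $S\triangle S'$. Let $\gamma_{ij}$ be the $\nu$-mass of damaged elements. Call a node *bad* if at least half of its $\nu$-mass is damaged.

A node $X$ is visited with probability $\nu(X)$, and the maximal bad nodes are disjoint. So the run on $S$ visits a bad node with probability at most $2\gamma_{ij}$. With the roles exchanged, the corresponding bound for $S'$ is $2\gamma_{ji}$.

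*Runs that avoid bad nodes agree.* Suppose neither run visits a bad node. Assume inductively that they have split at the same indices before $t$, and let $X,X'$ be their current sets. Every undamaged element of $X$ belongs to $X'$, because its membership and its outcomes at those splits are unchanged.

If $t$ splits $X$, each child has half of the mass of $X$. Since $X$ is not bad, each child contains an undamaged element. These two elements lie in $X'$ and still disagree on test $t$, so $t$ splits $X'$. The reverse implication follows by symmetry, completing the induction.

At the end, more than half of $L(S)$ lies in $L(S')$, and conversely. Write these cosets as $xH$ and $xH'$ for a common element $x$. Then $H\cap H'$ has index less than two in both groups. Hence $L(S)=L(S')$, and the edge is retained.

*Counting deleted edges.* Decisiveness says that each point of $G$ lies in $S_i\triangle T_{ij}S_j$ for at most $\varepsilon|\mathcal N(i)|$ neighbors $j$. By (4), the expected number of deleted edges is at most

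$$2\sum_i\sum_{j\in\mathcal N(i)}\gamma_{ij}\le2\varepsilon\log_2(2K)\sum_i|\mathcal N(i)|=4\varepsilon\log_2(2K)\,|\mathcal E|.\qquad∎$$
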